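# Spurious likelihood maxima and selection of latent variables in factor models with small leverage

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Likelihood methods for selecting latent variables are justified by properties of one particular maximizer, whereas an algorithm may return any local maximizer. We describe all local maxima of the factor analysis likelihood, including those on the boundary, when $q\ge r$ factors are fitted to $p$ outcomes generated by $r$ factors. We assume bounded signal-to-noise ratios and leverages below a small constant times $1/q$. Every spurious maximum of the population likelihood then spends at least $q-r+1$ factors on single outcomes whose true loadings nearly lie in one hyperplane. For fixed $r$ and $q$ and any loading space with leverages of order $1/p$, there is no spurious maximum for all but a fraction $O(p^{-1/2})$ of the well-conditioned factor covariance matrices, however weak the factors are. For a random loading space and large $p$, fitting $4r-3$ factors removes every exception with high probability. Examples show that some loading spaces need many more factors, and that too many factors can create spurious maxima. When spurious population solutions are absent, one overspecified fit from any starting value, followed by pruning and refitting, has the oracle property for fixed $p$. Ordinal outcomes are covered through a two-step criterion.

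*Key words:* factor analysis, Heywood case, local maximum, oracle property, overspecification, selection of latent variables

## 1 Introduction

Latent variable models explain the dependence among many outcomes by a few unobserved traits, whose number is rarely known. Zhou *et al.* (2014) proposed to fit a deliberately large model and let a penalty remove the traits that are not needed. They showed that a suitable local maximizer of their criterion behaves as if the traits were known. As is usual in nonconcave problems, the theory does not say that an algorithm will find this maximizer. Consistency results for information criteria, such as that of Nguyen & Hirose (2026), similarly concern global maxima. It is therefore basic to know what other maxima exist, and whether extra latent variables make them more or less common.

This question is difficult even in Gaussian factor analysis. Rubin & Thayer (1982) reported multiple maxima of the likelihood. Maxima at which an error variance vanishes, known as Heywood cases, have long been familiar (Jöreskog, 1967). Finding the smallest number of factors that fits a matrix exactly is NP-hard (Tunçel *et al.*, 2022). On the positive side, Tipping & Bishop (1999) showed that all local maxima are global when the error variances are constrained to be equal. Dagan *et al.* (2022) showed that the population likelihood of a Gaussian latent tree model has a unique nontrivial stationary point, and that EM converges for a single latent variable. We know of no corresponding result for several exploratory factors with unknown, unequal error variances.

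We obtain such results when the signal-to-noise ratios are bounded and no outcome has large leverage on the loading space. The main step is a description of every poorly fitting local maximum. It devotes at least $q-r+1$ factors to single outcomes, and all of these outcomes are almost unrelated to one of the true traits. With $r$ and $q$ fixed and leverages of order $1/p$, we show that this coincidence is impossible for most well-conditioned factor covariance matrices. For those models every local maximum of the population likelihood is global, already for $q=r$. For loadings in sufficiently general position, a moderate number of extra factors rules out the coincidence for every factor covariance matrix. Neither conclusion needs a lower bound on factor strength or a good starting value.

Related work on low-rank matrices treats different problems. Ge *et al.* (2016) exclude spurious minima in matrix completion by adding a regularizer that suppresses large rows. The factor likelihood has no such term, and Section 5 shows that it does have spurious maxima. Zhang (2022) shows that extra rank removes spurious minima of smooth, strongly convex losses, but here the unknown diagonal destroys strong convexity. Saunderson *et al.* (2012) and Zhang *et al.* (2022) use leverage conditions to analyze, respectively, a convex program and a spectral iteration with a prescribed start.

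Section 2 introduces the model, and Section 3 gives the criterion and the selection procedure. Section 4 states the main results. Section 5 constructs models with spurious maxima, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 General latent variable model

For subject $i=1,\dots,n$, let

$$\mathbf Y_i^*=\boldsymbol\beta\mathbf X_i+\boldsymbol\alpha\boldsymbol\xi_i+\boldsymbol\varepsilon_i,\qquad \boldsymbol\xi_i=\boldsymbol\gamma\mathbf Z_i+\mathbf e_i. \tag{2.1}$$

Here $\mathbf X_i$ and $\mathbf Z_i$ are covariates. The errors $\mathbf e_i\sim N(0,\Sigma_e)$ and $\boldsymbol\varepsilon_i\sim N(0,\Sigma_\varepsilon)$ are independent of each other and of the covariates, and $\Sigma_\varepsilon$ is diagonal and positive definite. Each of the $p$ components of $\mathbf Y_i^*$ is observed either directly or through thresholds. The residual covariance matrix is

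$$\Sigma_0=\boldsymbol\alpha\Sigma_e\boldsymbol\alpha'+\Sigma_\varepsilon .$$

The number to be selected is $r=\operatorname{rank}(\boldsymbol\alpha\Sigma_e\boldsymbol\alpha')\ge1$.

Let $S_n$ estimate $\Sigma_0$, with the regression on the covariates left unrestricted. For continuous outcomes, $S_n$ is the residual sample covariance matrix. For mixed outcomes, each thresholded variable is scaled to have unit residual variance, and $S_n$ is obtained from univariate and bivariate fits as in Muthén (1984). We use only its $n^{1/2}$-consistency.

## 3 Selection and estimation

### 3.1. Likelihood function and stable points

For a positive definite matrix $S$, the criterion with $q$ factors is

$$\ell(\Lambda,\Psi)=-\log\det\Sigma-\operatorname{tr}(\Sigma^{-1}S),\qquad \Sigma=\Lambda\Lambda'+\Psi\succ0, \tag{3.1}$$

where $\Lambda$ is $p\times q$ and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)\succeq0$. With $S=S_n$, this is the rescaled profile log-likelihood for continuous outcomes and a two-step pseudo-likelihood for mixed outcomes. With $S=\Sigma_0$ we call it the population likelihood.

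Put $\Gamma=\Sigma^{-1}(S-\Sigma)\Sigma^{-1}$. We call $(\Lambda,\Psi)$ a *stable point* if

$$\Gamma\Lambda=0,\qquad \Gamma_{jj}\le0,\qquad \psi_j\Gamma_{jj}=0\quad(j=1,\dots,p), \tag{3.2}$$

and the Hessian of $\ell$ in $\Lambda$ is negative semidefinite. Every local maximizer is stable, including those on the boundary.

For $q\ge r$, a *trap* is a stable point of the population likelihood with $\Sigma\ne\Sigma_0$. If there is no trap, every local maximum of the population likelihood is global.

Let the columns of $X$ be a basis of $\ker\Lambda'$ with $X'\Psi X=I$, and let $x_j'$ be the rows of $X$. Define

$$h_j=1-\psi_j\|x_j\|^2,\qquad J=\{j:h_j>1/2\}. \tag{3.3}$$

The *fitted leverages* $h_j$ lie in $[0,1]$ and sum to $\operatorname{rank}\Lambda$. If $\Psi\succ0$, they are the diagonal entries of the projection onto the columns of $\Psi^{-1/2}\Lambda$. A value near one means that a fitted factor is essentially devoted to outcome $j$. A Heywood case has $h_j=1$.

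### 3.2. Alternating maximization

We use the conditional maximization algorithm of Zhao *et al.* (2008), allowing variances to reach zero. Starting from any $\Psi\succ0$, it repeats two steps.

1. Maximize $\ell$ over $\Lambda$. This is an eigenvalue computation.
2. Maximize $\ell$ over each $\psi_j\ge0$ in turn, by the update $\psi_j\leftarrow\max\{0,\ \psi_j+\Gamma_{jj}/(\Sigma^{-1})_{jj}^2\}$.

The iterates recorded after step 1 have limit points, and all of these are stable (Lemma 2). An *output* of the algorithm means any such limit point. In particular, if there is no trap, the population algorithm recovers $\Sigma_0$ from every starting value.

### 3.3. Selection of latent variables

Let $(\Lambda,\Psi)$ be any stable point for $S_n$ with $q$ factors. Delete the rows in $J$ to obtain $\Lambda_{J^c}$. Let $\hat r$ be the number of eigenvalues of $\Lambda_{J^c}'\Lambda_{J^c}$ that exceed a threshold $\nu_n$, and let $O$ contain the corresponding orthonormal eigenvectors. The final estimator is an output of the algorithm with $\hat r$ factors, started from

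$$\tilde\Lambda=\Lambda O,\qquad \tilde\Psi=\operatorname{diag}(S_n-\tilde\Lambda\tilde\Lambda'). \tag{3.4}$$

## 4 Theoretical properties

Stable points and fitted leverages are preserved by rescaling the outcomes. We therefore choose units in which $\Sigma_\varepsilon=I$, and write $\Sigma_0=I+L$. The diagonal entry $L_{jj}$ is the signal-to-noise ratio of outcome $j$.

Let $\lambda$ be the smallest positive eigenvalue of $L$. Let $\mathcal U$ be the column space of $L$, and let $U$ be an orthonormal basis matrix for it, with rows $u_j'$. The *true leverages* are $\|u_j\|^2$, and we put

$$\rho=\max_j\|u_j\|.$$

For evenly spread loadings, $\rho^2$ is of order $r/p$. Smallness of $\rho$ is a quantitative relative of the row deletion condition of Anderson & Rubin (1956). Matrix norms are spectral norms.

The first theorem describes all stable points. It is deterministic and applies to both sample and population matrices.

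**Theorem 1.** *For each $K>0$ there are constants $c_0,C_0>0$ with the following property. Let $S=I+L+N$ be symmetric, with $\max_jL_{jj}\le K$ and $\|N\|\le\eta$. Suppose that $q\ge r$ and $q(\rho^2+\eta)\le c_0$. Then every stable point satisfies at least one of the following.*

*(i) $\|S-\Sigma\|+\max_{j\notin J}|\psi_j-1|\le C_0q\eta$.*

*(ii) $\|S-\Sigma\|\ge c_0\lambda$, and there is a unit vector $v\in\mathcal U$ such that*

$$|v_j|\le C_0(\rho^4+\eta/\lambda)$$

*for at least $q-r+1$ indices $j\in J$. If $\eta=0$, these indices have $h_j\ge1-C_0\rho$.*

A poor solution can thus be recognized from its fitted leverages. The fourth power of $\rho$ is what makes such solutions rare. When $\rho^2\asymp1/p$, a typical entry of $v$ has order $p^{-1/2}$, whereas a trap requires an entry of order $p^{-2}$. This leads to our main result, which includes the correctly specified case $q=r$.

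**Theorem 2.** *Fix $q\ge r$, $K>0$ and $\kappa>1$. Let $U$ be any $p\times r$ matrix with orthonormal columns, and let $0<\sigma\le K/\rho^2$. Consider the models*

$$\Sigma_0=I+\sigma U\Phi U',\qquad \kappa^{-1}I\preceq\Phi\preceq I.$$

*The matrices $\Phi$ for which there is a trap with $q$ factors lie in a set of Lebesgue measure at most*

$$C\rho^4\sum_{j=1}^p\frac1{\|u_j\|},$$

*where $C$ depends only on $r,q,K,\kappa$. If all true leverages are of order $1/p$, this bound is $O(p^{-1/2})$.*

The loading space need not be generic, so any pattern of zero loadings compatible with the leverage bounds is allowed. The estimate is uniform in $\sigma$, from arbitrarily weak factors to pervasive ones.

Extra factors can remove the exceptional set. Borrowing a term from factor rotation (Cattell, 1978), define the *hyperplane count*

$$m(t)=\max_{v\in\mathcal U,\ \|v\|=1}\#\{j:|v_j|\le t\}.$$

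**Theorem 3.** *(a) Under the conditions of Theorem 1, if $q\ge r+m\{C_0(\rho^4+\eta/\lambda)\}$, every stable point satisfies (i). In particular, if*

$$r+m(C_0\rho^4)\le q\le c_0/\rho^2, \tag{4.1}$$

*there is no trap for any $L$ with column space $\mathcal U$ and $\max_jL_{jj}\le K$.*

*(b) Fix $r$ and $K$, and let $\mathcal U$ be a uniformly distributed $r$-dimensional subspace. There is $c>0$ such that, with probability tending to one as $p\to\infty$, there is no trap for any such $L$ and any $q$ with $4r-3\le q\le cp/\log p$.*

*(c) If $r=1$ and all loadings are nonzero, there is no trap for any $q\ge1$. No bound on $\rho$ or $L_{jj}$ is needed.*

The population statements in (a) and (b) place no restriction on the condition number of the factors. We next turn to selection.

**Theorem 4.** *Fix $p$ and a model with $\max_jL_{jj}\le K$. Suppose that $r\le q<c_0/\rho^2$ and that there is no trap with $q$ factors. Let $S_n-\Sigma_0=O_p(n^{-1/2})$, $\nu_n\to0$ and $n^{1/2}\nu_n\to\infty$. With probability tending to one, the following hold simultaneously for all choices of stable point and output in Section 3.3.*

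*(a) Selection consistency: $\hat r=r$.*

*(b) Oracle property: the final estimator is the global maximizer of (3.1) with $r$ factors, which is unique up to rotation of $\Lambda$.*

*(c) If $q=r$, the sample criterion has no other stable point.*

Theorems 2 and 3 give conditions under which the hypothesis of no trap holds. Theorem 4 then attaches the oracle property to the estimator that the algorithm produces, whatever its starting value.

## 5 Models with spurious maxima

Neither end of the range (4.1) can be dropped.

**Theorem 5.** *(a) Let $q\ge r\ge2$ and suppose that no row of $U$ is zero. Suppose that some $v\in\mathcal U$ has at least $q$ zero entries, and that $\{u_j:v_j\ne0\}$ spans $\mathbb R^r$. For every $K>0$ there is an $L$ with column space $\mathcal U$ and $\max_jL_{jj}\le K$ such that (3.1) has a nonglobal local maximum for every $S$ sufficiently close to $I+L$.*

*(b) There is $c>0$ such that, for all large $p$, some two-factor model has no trap for $3\le q\le cp$, but its population likelihood has a nonglobal local maximum for $q=p-2$.*

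Under the rank conditions of (a), spurious maxima can persist up to $q=m(0)$, however small the leverages are. The lower limit in (4.1) is then sharp apart from the tolerance $C_0\rho^4$ and an additive $r-1$. Part (b) shows that the effect of overspecification is not monotone.

## 6 Discussion

Under small leverage and bounded signal-to-noise ratios, spurious maxima of the population likelihood have a single cause. The fit spends factors on individual outcomes that carry almost no information about a missed trait. This description shows when such maxima are rare and when extra factors remove them.

The results have several limits. The constants are not numerically explicit, so Theorems 1, 2 and 3(a) are informative mainly when there are many outcomes. For ordinal outcomes we treat the two-step criterion, not the full-information likelihood. Convergence from every start is proved for alternating maximization. The conclusions apply to EM whenever it ends at a stable point, but we do not prove that it does. Finally, we select latent variables by pruning, and do not analyze the SCAD criterion of Zhou *et al.* (2014) or the selection of predictors in $\boldsymbol\gamma$.

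## References

Anderson, T. W. & Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp. Math. Statist. Probab.*, **5**, 111–150.

Cattell, R. B. (1978). *The scientific use of factor analysis in behavioral and life sciences.* Plenum, New York.

Dagan, Y., Kandiros, V. & Daskalakis, C. (2022). EM's convergence in Gaussian latent tree models. *Proc. 35th Conference on Learning Theory.*

Ge, R., Lee, J. D. & Ma, T. (2016). Matrix completion has no spurious local minimum. *Adv. Neural Inf. Process. Syst.*, **29**.

Jöreskog, K. G. (1967). Some contributions to maximum likelihood factor analysis. *Psychometrika*, **32**, 443–482.

Muthén, B. (1984). A general structural equation model with dichotomous, ordered categorical, and continuous latent variable indicators. *Psychometrika*, **49**, 115–132.

Nguyen, H. D. & Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

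Rubin, D. B. & Thayer, D. T. (1982). EM algorithms for ML factor analysis. *Psychometrika*, **47**, 69–76.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A. & Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, **33**, 1395–1416.

Tipping, M. E. & Bishop, C. M. (1999). Probabilistic principal component analysis. *J. R. Statist. Soc. B*, **61**, 611–622.

Tunçel, L., Vavasis, S. A. & Xu, J. (2022). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

Zhang, A. R., Cai, T. T. & Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.*, **50**, 53–80.

Zhang, R. Y. (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv preprint.

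Zhao, J.-H., Yu, P. L. H. & Jiang, Q. (2008). ML estimation for factor analysis: EM or non-EM? *Statist. Comput.*, **18**, 109–123.

Zhou, L., Lin, H., Song, X. & Li, Y. (2014). Selection of latent variables for multiple mixed-outcome models. *Scand. J. Statist.*, **41**.

## Appendix

### A.1 Notation and two lemmas

We write $e_j$ for the coordinate vectors. A subscript $J$ or $J^c$ selects rows. The eigenvalue representation below is classical (Jöreskog, 1967), and the ordering argument is that of Tipping & Bishop (1999). We give a proof because $\Psi$ may be singular.

**Lemma 1.** *At a stable point, $X$ can be chosen so that, for a diagonal matrix $M=\operatorname{diag}(\mu_i)$,*

$$\Gamma=XMX',\qquad S-\Sigma=\Psi XMX'\Psi,\qquad SX=\Psi X(I+M). \tag{A.1}$$

*Moreover, $\operatorname{diag}\Sigma=\operatorname{diag}S$, $\Sigma\succeq S/p$, and*

$$x_j'Mx_j\le0,\qquad \psi_jx_j'Mx_j=0. \tag{A.2}$$

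*If $\Sigma\neq S$, then $\mu=\max_i\mu_i>0$ and $\operatorname{rank}\Lambda=q$. In that case the other $q$ eigenvalues of the problem $(S-\Psi)x=\mu_i\Psi x$ lie in $[\mu,\infty]$, where infinite eigenvalues correspond to $\ker\Psi$.*

*Proof.* Since $(S-\Sigma)\Sigma^{-1}\Lambda=0$, the range of $S-\Sigma$ lies in that of $\Sigma X=\Psi X$. This gives (A.1) after a rotation of $X$. Conditions (3.2) give (A.2), equality of the diagonals, and $\operatorname{tr}M=\operatorname{tr}(\Gamma\Psi)=0$. Also $\operatorname{tr}(\Sigma^{-1}S)=p+\operatorname{tr}(\Gamma\Sigma)=p$, so $\Sigma\succeq S/p$. If $M\ne0$, its zero trace implies $\mu>0$.

The spaces $F=\operatorname{col}(\Sigma^{-1}\Lambda)$ and $\ker\Lambda'$ are complementary, and are orthogonal for each of $S$, $\Sigma$ and $\Psi$. Choose bases of them in which $S=I$ and $\Psi=\operatorname{diag}(s_i)$. After a rotation, the nonzero columns of $\Lambda$ are $(1-s_l)^{1/2}e_l$, with $l$ indexing $F$.

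Take the residual coordinate $i$ with $s_i=1/(1+\mu)<1$. Adding $be_i$ to column $l$ changes $\ell$ by

$$b^2(s_l-s_i)/s_i^2+O(b^4).$$

For a zero column the same formula holds with $s_l=1$. Stability therefore excludes zero columns and gives $s_l\le s_i$ for every $l$. ∎

**Lemma 2.** *The algorithm of Section 3.2 has outputs, and every output is stable.*

*Proof.* Superlevel sets of $\ell$ are compact, so limit points exist and the values of $\ell$ converge. At a limit of iterates taken after step 1, continuity shows that $\Lambda$ maximizes $\ell(\cdot,\Psi)$. Each update in step 2 is continuous and is the unique maximizer in its coordinate. Step 2 cannot increase $\ell$ at the limit point, so it changes no coordinate there. This gives (3.2). ∎

### A.2 Proof of Theorem 1

Here $c$ and $C$ denote positive constants depending only on $K$. We take $c_0\le1/4$ sufficiently small, so that $S\succeq I/2$. Put $\Delta=I-\Psi$, with diagonal entries $\Delta_j$, and $R=S-\Sigma$.

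*Step 1: preliminary bounds.* We have $|J|\le2q$ and $\psi_j\le K+2$. The $j$th entry of $Xx_j$ is $\|x_j\|^2$, so (A.1) and (A.2) give

$$\tfrac12\|x_j\|^4\le(Xx_j)'S(Xx_j)=x_j'(I+M)x_j\le\|x_j\|^2.$$

Thus $\|x_j\|^2\le2$ for every $j$. For $j\notin J$, it follows that $\psi_j\ge1/4$ and $\|x_j\|\ge c$. Hence

$$\|\Psi X\|\le C,\qquad \|X_{J^c}\|\le2,\qquad c\le\|X\|^2\le\min\{4+4q,\ 2+2\|M\|\}. \tag{A.3}$$

A superscript $-$ will select the components with $\mu_i<0$. Since $(X^-)'SX^-\preceq I$, we have $\|X^-\|^2\le2$. Put $\eta'=\eta\|X\|$.

Because $U_{J^c}'U_{J^c}\succeq(1-2q\rho^2)I\succeq I/4$, there is for each $j$ a vector $y_j$ supported on $J^c$ with $U'y_j=u_j$ and $\|y_j\|\le2\rho$. In particular $L(e_j-y_j)=0$.

By (A.1), $(L+N)X=\Psi XM-\Delta X$. The vector $w_j=X'(L+N)e_j$ therefore has the two expressions

$$w_j=(\psi_jM-\Delta_jI)x_j=(MX'\Psi-X'\Delta)y_j+X'N(e_j-y_j). \tag{A.4}$$

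*Step 2: the residual is almost positive semidefinite.* Let $\delta=\max_{j\notin J}|\Delta_j|$ and $\beta=\rho^2\|M\|+\eta'$. By (A.2), $\psi_jMx_j$ is orthogonal to $x_j$. Thus (A.4) yields

$$\max\{\|\psi_jMx_j\|,\ |\Delta_j|\|x_j\|\}\le\|w_j\|\le C(\rho\|M\|+\rho\delta+\eta'). \tag{A.5}$$

For $j\notin J$, multiply (A.4) by $x_j'$ and use (A.5):

$$|\Delta_j|\|x_j\|^2\le C(\rho\|Mx_j\|+\rho\delta+\eta')\le C(\beta+\rho\delta).$$

As $\rho$ is small, $\delta\le C\beta$.

For $j\in J$, evaluate $\Lambda\Lambda'=\Delta+L+N-R\succeq0$ at $z=e_j-y_j$. We have $R_{jj}=0$, $\|R\|\le C\|M\|$ and $\|Re_j\|\le C\|\psi_jMx_j\|$. By (A.5), $|z'Rz|\le C\beta$, and so $\Delta_j\ge-C\beta$. Finally, $M^-=(X^-)'(\Delta+L+N)X^-$. We have proved

$$\max_{j\notin J}|\Delta_j|\le C\beta,\qquad \Delta\succeq-C\beta I,\qquad M\succeq-C\beta I. \tag{A.6}$$

*Step 3: small residuals.* Let $A$ be a large constant, chosen before $c_0$. Suppose that $\|M\|\le Aq\eta'$. By (A.3), $\|M\|\le Aq\eta(2+2\|M\|)^{1/2}$. If $Ac_0\le1/2$, this gives $\|M\|\le2Aq\eta\le1$. Together with (A.6), this proves (i).

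*Step 4: a large residual misses a factor.* Suppose now that $\|M\|>Aq\eta'$. Then $q\beta/\|M\|\le c_0+1/A$, which may be made as small as needed. In particular $\|M\|=\mu$ by (A.6).

Let $f$ be a column of $X$ with eigenvalue $\mu$. Equations (A.2) and (A.6) give

$$\mu f_j^2\le C\beta\|x_j^-\|^2. \tag{A.7}$$

Hence $\|f_J\|^2\le Cq\beta/\mu$ is small, $\|f\|\le C$, and $\sum_{j\notin J}\psi_jf_j^2\ge1/2$.

Put $g=Lf=(\mu\Psi-\Delta)f-Nf$, which lies in $\mathcal U$. For $j\notin J$,

$$\mu\psi_j/2\le\mu\psi_j-\Delta_j\le2\mu\psi_j. \tag{A.8}$$

Therefore $\|g\|\le2\|g_{J^c}\|\le C\mu$, and

$$f'g\ge\mu/4-C\eta-C\mu\|f_J\|\ge\mu/8.$$

On the other hand, $f'g=f'Lf$ is at most each of $C\|g\|$, $\|g\|^2/\lambda$ and $C\|L\|$. Consequently,

$$\|g\|\ge c\mu,\qquad c\lambda\le\mu\le C\|L\|. \tag{A.9}$$

Since $f'Rf=\mu$, we also have $\|R\|\ge c\lambda$.

*Step 5: the hyperplane.* By Lemma 1, the matrix $\Delta-\mu\Psi+L+N$ is positive semidefinite on a subspace of dimension $q+1$. Intersect this subspace with $\ker L$. The minimax principle shows that at least $q-r+1$ indices satisfy

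$$\Delta_j-\mu\psi_j\ge-\eta. \tag{A.10}$$

By (A.8), they all belong to $J$.

Fix such an index. If $\Delta_j<\mu\psi_j$, then $|g_j|\le C\eta$. Otherwise $0\le\Delta_j-\mu\psi_j\le\Delta_j$. The components of (A.4) with $\mu_i<0$ then give

$$\Delta_j\|x_j^-\|\le\|w_j^-\|\le C(\rho\beta+\eta).$$

Combining this with (A.7), and using $\rho\eta'\le C\eta$ from (A.3), we obtain

$$|g_j|\le\Delta_j|f_j|+C\eta\le C(\beta/\mu)^{1/2}(\rho\beta+\eta)+C\eta\le C(\rho^4\mu+\eta).$$

By (A.9), $v=g/\|g\|$ satisfies (ii).

If $\eta=0$, then (A.5) and (A.10) give $\mu\psi_j\|x_j\|\le C\rho\mu$. Hence $1-h_j\le C\rho$. ∎

### A.3 Proof of Theorem 2

Constants may now depend on $r,q,K,\kappa$. We may assume that no $u_j$ is zero. Since $\rho^4\sum_j\|u_j\|^{-1}\ge p\rho^3\ge\rho$, we may also assume that $\rho$ is sufficiently small.

Consider a trap. All estimates of A.2 apply with $\eta=0$, and $\mu\asymp\sigma$ by (A.9). We may therefore redefine $\beta=\rho^2\sigma\le K$. We will attach to the trap a matrix $B$ describing the missed factors, and show that $B$ determines the corresponding part of $\Phi$ to accuracy $O(\rho^3)$.

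Take all eigenvectors in Lemma 1 with finite eigenvalue, normalize them with respect to $\Psi$, and multiply them by $\Psi^{1/2}$. This gives an orthonormal basis $(a_i)$ of the range of $\Psi$. If $z$ is in that range and $Lz=0$, then $(S-\Psi)z=\Delta z$, so

$$\mu_i\,a_i'\Psi^{1/2}z=a_i'\Psi^{-1/2}\Delta z. \tag{A.11}$$

*Step 1: the outcomes in $J$.* We claim that

$$\Delta_j\ge c\max(\sigma\psi_j,\beta)\qquad(j\in J). \tag{A.12}$$

Let $A$ be a large constant. If $\psi_j<A\rho^2$, then $\Delta_j\ge1/2$ and $\sigma\psi_j\le AK$, so the claim holds.

Otherwise apply (A.11) to $z=e_j-y_j$ and to the $a_i$ that do not come from $X$. Their eigenvalues are at least $\mu$, and the squares of their $j$th entries sum to $h_j>1/2$. Thus

$$(\psi_j/2)^{1/2}-C\rho\le\mu^{-1}\bigl(|\Delta_j|\psi_j^{-1/2}+C\beta\rho\bigr).$$

For large $A$ this gives $|\Delta_j|\ge c\sigma\psi_j$. A negative $\Delta_j$ would have $\psi_j>1$ and contradict (A.6). Since $\sigma\psi_j\ge A\beta$, the claim follows.

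*Step 2: separation of eigenvalues.* The vectors $z$ supported on $J^c$ with $U'z=0$ form a space of dimension $p-|J|-r$. On it, $z'(S-\Psi)z\le C\beta z'\Psi z$.

The vectors with $z_{J^c}\in\operatorname{col}(U_{J^c})$ form a space of dimension $|J|+r$. They satisfy $\|z_{J^c}\|\le2\|U'z\|+C\rho\|z_J\|$. By (A.12) and (A.6),

$$\sigma z'\Psi z\le C\Bigl(z'Lz+\sum_{j\in J}\Delta_jz_j^2\Bigr)\le Cz'(S-\Psi)z+C\beta z'\Psi z.$$

The last term can be absorbed on the left. By the minimax principle and (A.6), every eigenvalue is either *large*, meaning at least $c\sigma$, or *small*, meaning at most $C\beta$ in absolute value.

Split $X=(X_1,X_0)$ and $M=\operatorname{diag}(M_1,M_0)$ into large and small parts, and let $(x_j^0)'$ be the rows of $X_0$. The matrix $X_1$ has $s\ge1$ columns. Define

$$\Theta=M_1/\sigma,\qquad T=X_1\Theta^{1/2},\qquad B=\Phi U'T\Theta^{-1}.$$

Then $cI\preceq\Theta\preceq CI$, the matrices $T$ and $B$ are bounded, and (A.1) gives

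$$\Theta=T'\Psi T,\qquad UB=\Psi T-\sigma^{-1}\Delta T\Theta^{-1}. \tag{A.13}$$

Write $T_j$ for the $j$th row of $T$. For $j\in J$, (A.4) and (A.12) give $\Delta_j\|x_j^0\|\le C\rho\beta$. Also, (A.2) gives $\|T_j\|\le C\rho\|x_j^0\|$. With (A.12) and (A.13), these imply

$$\|x_j^0\|\le C\rho,\qquad \|T_j\|\le C\rho^2,\qquad \|u_j'B\|\le C\rho^4\qquad(j\in J). \tag{A.14}$$

For $j\notin J$, put $d_j=\Delta_j/\beta=O(1)$. Then

$$\psi_j=1-\beta d_j,\qquad T_j=u_j'B(\psi_jI-\rho^2d_j\Theta^{-1})^{-1}. \tag{A.15}$$

Let $G=\sum_{l\notin J}u_lu_l'/\psi_l$, so that $cI\preceq G\preceq CI$. Equations (A.13)–(A.15) give $\Theta=B'GB+O(\rho^2)$. Hence $s\le r$, and the singular values of $B$ and of $U'T=\Phi^{-1}B\Theta$ are bounded below.

*Step 3: an equation for the variances.* For $j\notin J$, define $\hat y_j$ by $\hat y_{jl}=u_l'G^{-1}u_j/\psi_l$ for $l\notin J$, and $\hat y_{jl}=0$ for $l\in J$. Put $z=e_j-\hat y_j$. Then $Lz=0$ and $\|\hat y_j\|\le C\rho$. By (A.11),

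$$z'\Delta z=\sum_i\mu_i(a_i'\Psi^{1/2}z)^2. \tag{A.16}$$

Let $Q$ project onto the $a_i$ with large eigenvalues. Equation (A.11) gives $\|Q\Psi^{1/2}z\|\le C\rho^2$. Hence $\|Qe_j\|\le C\rho$, and in turn $\|Q\Psi^{-1/2}\Delta z\|\le C\beta\rho$. By (A.11) again, the large eigenvalues contribute $O(\beta^2\rho^2/\sigma)=O(\beta\rho^4)$ to (A.16).

For $y$ supported on $J^c$, we have $X_0'Ly=(M_0X_0'\Psi-X_0'\Delta)y=O(\beta\|y\|)$. Every unit vector in $\mathcal U$ equals $Ly$ for some such $y$ with $\|y\|\le C/\sigma$. Hence $\|X_0'U\|\le C\rho^2$. By (A.14), this bound survives deletion of the rows in $J$. Therefore

$$X_0'\Psi z=\psi_jx_j^0+O(\rho^3).$$

The small eigenvalues thus contribute $\psi_j^2(x_j^0)'M_0x_j^0+O(\beta\rho^3)$ to (A.16). By (A.2), $(x_j^0)'M_0x_j^0=-\sigma\|T_j\|^2$. Dividing (A.16) by $\beta$ yields

$$d_j=-\rho^{-2}\|\psi_jT_j\|^2+2d_j\hat y_{jj}-\sum_{l\notin J}d_l\hat y_{jl}^2+O(\rho^3). \tag{A.17}$$

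Relations (A.13)–(A.15), (A.17) and $\Phi U'T=B\Theta$ are preserved when $(T,B,\Theta)$ is replaced by $(TO,BO,O'\Theta O)$ with $O$ orthogonal. We allow such replacements from now on.

*Step 4: comparison of two traps.* Consider a second trap, marked by stars, for a possibly different matrix $\Phi^*$. Suppose that $s^*=s$ and $\|B-B^*\|\le C\rho^3$. Put

$$D_1=\max_{j\notin J\cup J^*}|d_j-d_j^*|,\qquad D_2=\|\Theta-\Theta^*\|.$$

There are at most $4q$ indices in $J\cup J^*$, so $\|G-G^*\|\le C(D_1+\rho^2)$. The second and third terms on the right of (A.17) therefore differ between the traps by at most $C\rho^2(D_1+\rho^2)$. By (A.15), the first terms differ by at most $C\{\rho^3+\rho^2(D_1+D_2)\}$. Thus

$$D_1\le C\{\rho^3+\rho^2(D_1+D_2)\}.$$

For $j\notin J\cup J^*$, (A.15) also gives

$$\|T_j-T_j^*\|\le C\|u_j\|(\rho^3+D_1+\rho^2D_2).$$

For $j\in J\cup J^*$, both $T_j$ and $T_j^*$ are $O(\rho^2)$, by (A.14), (A.15) and the closeness of $B$ and $B^*$. Since $\sum_j\|u_j\|^2=r$, the identity $\Theta=T'\Psi T$ gives

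$$D_2\le C(\rho^3+D_1+\rho^2D_2).$$

For small $\rho$ we conclude that $D_1+D_2\le C\rho^3$, and then that $\|U'T-U'T^*\|\le C\rho^3$. Using $\Phi U'T=B\Theta$ for both traps, we obtain

$$\|(\Phi^*-\Phi)U'T\|\le C\rho^3. \tag{A.18}$$

*Step 5: covering.* By Theorem 1, every trap has $J\neq\emptyset$. Fix $j$ and $s$, and consider all traps with $j\in J$ and this value of $s$.

Use an orthonormal basis of $\mathbb R^r$ whose last vector is $u_j/\|u_j\|$, and rotate $B$ on the right to be lower triangular. It then has $k=rs-s(s-1)/2$ free entries, all bounded. By (A.14), those in its last row are $O(\rho^4/\|u_j\|)$. Since $\rho^4/\|u_j\|\ge\rho^3$, the possible matrices $B$ are covered by at most

$$C\rho^{-3k}\,\rho^4/\|u_j\|$$

cubes of side $\rho^3$.

Choose one trap from each occupied cube. Every other trap in that cube satisfies (A.18). On symmetric matrices, the map $H\mapsto HU'T$ has rank $k$, and its nonzero singular values are bounded below. The corresponding matrices $\Phi^*$ therefore lie in a set of measure at most $C\rho^{3k}$. Multiplying by the number of cubes and summing over $s\le r$ and $j\le p$ proves the theorem. ∎

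### A.4 Proof of Theorem 3

(a) Alternative (ii) of Theorem 1 would give $m\{C_0(\rho^4+\eta/\lambda)\}\ge q-r+1$, which is excluded. When $\eta=0$, alternative (i) says that $\Sigma=\Sigma_0$.

(b) Represent $\mathcal U$ as the column space of a standard normal $p\times r$ matrix $W$, with rows $W_j$. With probability tending to one, its singular values lie in $[p^{1/2}/2,\,2p^{1/2}]$ and its rows have norm at most $2(\log p)^{1/2}$. On this event $\rho^2\le16(\log p)/p$.

If $m(C_0\rho^4)\ge3r-2$, some unit vector $u$ satisfies $|W_ju|\le\tau$ for $3r-2$ rows, where $\tau=Cp^{-3/2}\log^2p$. Take a fixed $\tau$-net of the unit sphere with $O(\tau^{1-r})$ points. At some net point these rows satisfy the same inequality with $3\tau(\log p)^{1/2}$ in place of $\tau$. By a union bound, this has probability at most

$$C\tau^{1-r}\{p\tau(\log p)^{1/2}\}^{3r-2}=p^{-1/2}(\log p)^{O(1)}.$$

Thus $m(C_0\rho^4)\le3r-3$ with probability tending to one, and (a) applies.

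(c) Let $L=bb'$ and suppose that there is a trap. The first identity in (A.4) and the count leading to (A.10) use only Lemma 1. Some $j$ therefore has $\Delta_j\ge\mu\psi_j$. For either sign of $\mu_i$, we then have $\mu_i(\Delta_j-\mu_i\psi_j)^2\le\mu_i\Delta_j^2$. It follows that

$$w_j'Mw_j\le\Delta_j^2\,x_j'Mx_j\le0.$$

But $w_j=b_jX'b$, so $w_j'Mw_j=b_j^2\operatorname{tr}(\Gamma L)$. By (A.1) and (3.2),

$$\operatorname{tr}(\Gamma L)=\operatorname{tr}\{\Gamma(S-\Psi)\}-\operatorname{tr}(\Gamma\Delta)=\operatorname{tr}M^2-\sum_{l:\psi_l=0}\Gamma_{ll}>0.$$

Since $b_j\ne0$, this is a contradiction. ∎

### A.5 Proof of Theorem 4

We argue deterministically as $\eta=\|S-\Sigma_0\|\to0$. Constants may depend on the fixed model. Returning to the original units changes the eigenvalues used for selection by bounded factors only.

By Lemma 1, all stable points lie in a compact set on which $\Sigma$ is nonsingular. A limit of stable points is stable for $\Sigma_0$. As there is no trap, $\Sigma\to\Sigma_0$ uniformly over stable points. For small $\eta$ they must all satisfy Theorem 1(i).

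Put $\hat L=\Lambda\Lambda'$. Every entry of $\hat L-L$ is $O(\eta)$, except possibly the diagonal entries in $J$. The block $L_{J^cJ^c}$ has rank $r$, with positive eigenvalues at least $\lambda/4$. The conditions on $\nu_n$ therefore give (a).

When $\hat r=r$, the singular value decomposition gives

$$\tilde\Lambda\tilde\Lambda'=\hat L_{\cdot J^c}\,[\hat L_{J^cJ^c}]_r^{+}\,\hat L_{J^c\cdot}=L+O(\eta), \tag{A.19}$$

where $[\cdot]_r^+$ is the pseudoinverse of the best rank-$r$ approximation. The last equality holds because $L_{\cdot J^c}L_{J^cJ^c}^+L_{J^c\cdot}=L$.

The starting value (3.4) thus has likelihood within $o(1)$ of the unrestricted maximum. The same is true of every output of the refit and of every global $r$-factor maximizer. All of these have $\Sigma\to\Sigma_0$, and so satisfy Theorem 1(i) with $q=r$. For them the matrix $O$ of Section 3.3 is square, so (A.19) gives $(\Lambda\Lambda',\Psi)\to(L,I)$.

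It remains to show that there is only one stationary point near $(L,I)$. Consider the map $(\hat L,\Psi)\mapsto\hat L+\Psi$, with $\hat L$ restricted to rank $r$, and put $P=I-UU'$. A diagonal matrix $D$ tangent to the rank-$r$ manifold at $L$ satisfies $PDP=0$. Hence $\sum_lP_{jl}^2D_{ll}=0$ for every $j$. As in Saunderson *et al.* (2012), the matrix $(P_{jl}^2)$ is strictly diagonally dominant when $\rho^2<1/2$, so $D=0$.

The map is therefore an immersion at $(L,I)$, and the population Hessian in these parameters is negative definite there. For small $\eta$, the criterion is strictly concave in a fixed coordinate ball about $(L,I)$. This proves (b). If $q=r$, every stable point lies in that ball, which proves (c). ∎

### A.6 Proof of Theorem 5

We first construct a boundary maximum. Let $H$ be a set of $q$ outcomes, and let $E$ be its complement. On the face $\Psi_{HH}=0$, the model leaves the distribution on $H$ and the regression of $E$ on $H$ unrestricted. It requires only that the conditional covariance be diagonal.

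Put $V=S_{EE}-S_{EH}S_{HH}^{-1}S_{HE}$ and $D=\operatorname{diag}V$. The maximizer on this face is unique up to rotation. It reproduces the rows of $S$ in $H$ and has $\Psi_{EE}=D$. Block inversion gives

$$\Gamma_{jj}=b_j'D^{-1}(V-D)D^{-1}b_j\qquad(j\in H), \tag{A.20}$$

where $b_j$ is the corresponding column of $S_{EH}S_{HH}^{-1}$.

Suppose that all these derivatives are negative. Near the point, setting $\Psi_{HH}$ to zero then increases $\ell$, so the point is a local maximizer in the full parameter space. It has $\Sigma\ne S$, and is not global when $S=\Sigma_0$. Both the strict signs and the strict gap in likelihood persist for nearby $S$.

(a) Choose $H$ among the zeros of $v$, and scale $v$ so that $\max_jv_j^2<K$. Put $D_0=I+\operatorname{diag}(v_j^2)$. Let the columns of $W$ be a basis of $\{w\in\mathcal U:v'D_0^{-1}w=0\}$, and set $L=vv'+\tau WW'$.

For $j\in H$, let $z=WW'e_j$. This vector is nonzero because $u_j\neq0$ and $v_j=0$. As $\tau\downarrow0$, (A.20) gives

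$$\tau^{-2}\Gamma_{jj}\longrightarrow(v'D_0^{-1}z)^2-\sum_lv_l^2(D_0^{-1}z)_l^2.$$

The first term is zero. The sum is positive, because the rank condition prevents a nonzero vector of $\mathcal U$ from vanishing on the support of $v$. Every sufficiently small $\tau>0$ therefore has the required properties.

(b) Let $W$ have rows $(s_j,1)$ for $j\le p-2$, with the $s_j$ equally spaced in $[-1/4,1/4]$, followed by the rows $(2,1)$ and $(2,-1)$. Put $L=\tau WW'$ with $0<\tau\le1$. Then $L_{jj}\le5$ and $\rho^2=O(1/p)$.

The determinant of any two rows of $W$ is at least $1/(2p)$ in absolute value. For large $p$, no unit vector can therefore have inner product $O(p^{-3/2})$ with two different rows. Hence $m(C_0\rho^4)=1$, and Theorem 3(a) excludes traps for $3\le q\le cp$.

For $H=\{1,\dots,p-2\}$, equation (A.20) gives

$$\Gamma_{jj}=6\tau^3(4s_j^2-1)+O(\tau^4)\qquad(\tau\downarrow0).$$

For small $\tau$ this is negative for every $j\in H$, so there is a nonglobal local maximum with $q=p-2$. ∎
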